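\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\title[Marginal growth rates of rational and non-negative matrices]{On marginal growth rates of products of rational and non-negative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a finite set of matrices with joint spectral radius $\varrho>0$, let $\varrho^na_n$ be the largest norm of a product of length $n$. We determine the exponents $\alpha$ for which $a_n$ can have order $n^\alpha$ when the entries are rational. They are exactly the non-negative reals which can be approximated to within $2^{-m}$ in nondeterministic space $O(2^m)$, and each is attained by a pair of matrices with entries in $\{0,1\}$. We obtain a corresponding description of more general growth rates up to a polynomial change of time. We also sharpen the known existence results for real matrices from orders of magnitude to exact asymptotics: for every unbounded, non-decreasing, regularly varying sequence $(\gamma_n)$, and in particular for every positive power of $n$, some pair of non-negative matrices satisfies $a_n/\gamma_n\to1$. Regular variation cannot be replaced here by a doubling condition.
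\end{abstract}
\maketitle

\section{Introduction and overview}

Let $\A$ be a finite nonempty set of real $d\times d$ matrices, and write $\|\A_n\|$ for the largest Euclidean operator norm of a product of $n$ of its elements. The exponential part of the growth of these products is measured by the \emph{joint spectral radius}
\[\varrho(\A)=\lim_{n\to\infty}\|\A_n\|^{1/n}=\inf_{n\geq1}\|\A_n\|^{1/n},\]
which we always assume to be positive. Following Varney and Morris \cite{VaMo22} we call the remaining factor $a_n:=\varrho(\A)^{-n}\|\A_n\|$ the \emph{marginal instability rate sequence} of $\A$. It describes the worst trajectories of a linear switching system on the boundary of stability \cite{ChMaSi12,Mo22,PrJu15}, and for some $C>0$ depending on $\A$ it satisfies
\begin{equation}\label{eq:poly}1\leq a_n\leq Cn^{d-1}\qquad(n\geq1),\end{equation}
see \cite{GuZe01} or \cite[Theorem 2.1]{CoSt26}. We write $a_n\simeq b_n$ if $a_n/b_n$ lies between two positive constants, and $a_n\sim b_n$ if $a_n/b_n\to1$.

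For a single matrix $a_n\simeq n^k$ with $k$ an integer. Jungers, Protasov and Blondel proved the same for finite sets of non-negative integer matrices with $\varrho(\A)=1$, and asked whether it persists without the condition on $\varrho(\A)$ \cite[\S6]{JuPrBl08}. Non-integer exponents were found for infinite compact sets by Guglielmi and Zennaro \cite{GuZe01}, and Protasov and Jungers \cite{PrJu15} obtained the exponent $\frac13$ along a subsequence for a pair of matrices. Varney and Morris extended the latter example to all exponents in $[\frac13,\frac12)$, constructed a pair with $a_n\simeq n^{1/3}$, and asked whether every non-negative exponent is possible \cite[Theorem 5, Corollary 6.1 and Question 2]{VaMo22}. Colbrook and Stepaniants \cite[\S3]{CoSt26} have recently shown that it is: for each $\alpha\geq0$ some real pair has $a_n\simeq n^\alpha$. Their pairs, which for non-integer $\alpha$ have entries of both signs, can be taken rational when $\alpha$ is rational and for certain quotients of logarithms such as $1-\log3/\log4$.

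Only countably many exponents can arise from rational matrices, and our first purpose is to identify them. Theorem \ref{th:exponents} shows that $a_n\simeq n^\alpha$ is possible for a finite set of rational matrices if and only if $\alpha\geq0$ can be approximated to within $O(1/k)$ in nondeterministic space $O(k)$. Convergence of $a_n/n^\alpha$ to a positive limit is possible if and only if the error can be made $o(1/k)$. The answers are unchanged if we allow algebraic entries, or if we allow only pairs of matrices with entries in $\{0,1\}$. Thus $\sqrt2$ and $\pi$ are exponents of such pairs, and the question from \cite{JuPrBl08} has a negative answer. Theorem \ref{th:rates} extends the description to rates other than powers.

Our second purpose is to replace $\simeq$ by $\sim$. Theorem \ref{th:exact} shows that every unbounded, non-decreasing, regularly varying sequence is asymptotically equal to the marginal instability rate sequence of a pair of non-negative real matrices. The case $a_n\sim n^\alpha$ strengthens the growth estimates in \cite[Corollary 6.1]{VaMo22} and \cite[Theorem 3.1]{CoSt26}, at the price of a much larger dimension. We also show that some non-decreasing sequences of order $n^\alpha$ are not realised in this sense by any finite set.

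Several ingredients come from earlier work. As in \cite{GuZe01,PrJu15,VaMo22,CoSt26}, growth is produced by triangular $2\times2$ matrices which trade a small multiplicative loss for an additive gain. From \cite{CoSt26} we take the compression of long words by a matrix of rank two, the choice of losses and gains proportional to word length, and the upper estimate by telescoping and H\"older's inequality. Testing the equality of two words by squaring a difference of digit expansions is due to Nasu and Honda \cite{NaHo69}, and the amplification of a very weak test by repetition appears in the work of Freivalds \cite{Fr81} and of Condon and Lipton \cite{CoLi89}; see \cite{Ro24} for an account of both, and \cite{BlTs00} for an earlier use of probabilistic automata in connection with the joint spectral radius. The statement of Theorem \ref{th:exponents} is modelled on the results of Sapir, Birget and Rips on exponents of Dehn functions \cite{SaBiRi02}. Our construction lets a machine decide the ratio of gain to loss, and makes the gain so small that falsifying the computation is never profitable.

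After some preliminaries, we show in \S\ref{se:verify} how non-negative matrices can check a computation and in \S\ref{se:construct} how to convert its output into a growth rate. Rational matrices are treated in \S\ref{se:rational} and exact asymptotics in \S\ref{se:exact}.

\section{Preliminaries}

\subsection{Regularity and computability of sequences}

As in \cite{VaMo22}, a positive sequence $(\gamma_n)$ is \emph{weakly increasing} if $\inf_{m\geq n}\gamma_m/\gamma_n>0$, the infimum being over both indices, and is \emph{weakly upper regularly varying} if $\sup_n\gamma_{mn}/\gamma_n<\infty$ for each $m$. A positive measurable function $h$ on $[1,\infty)$ is \emph{regularly varying of index $\beta$} if $h(xt)/h(t)\to x^\beta$ as $t\to\infty$ for each $x>0$. In that case the convergence is uniform for $x$ in compact subsets of $(0,\infty)$, and for each $\beta'>\beta$ Potter's bound $h(xt)/h(t)\leq2x^{\beta'}$ holds for all $x\geq1$ once $t$ is large \cite[Theorems 1.5.2 and 1.5.6]{BiGoTe87}. A sequence is regularly varying if $x\mapsto\gamma_{\lfloor x\rfloor}$ is.

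A function is \emph{computable in nondeterministic space $O(s)$} if some nondeterministic Turing machine uses $O(s)$ cells on every run, has an accepting run on every input, and ends every accepting run with the value of the function on its tape. Integers are written in binary and rationals as pairs of integers. Such functions may be called repeatedly as subroutines, a run being rejected as soon as one call rejects. The Immerman--Szelepcs\'enyi theorem \cite{Im88,Sz88} states that the languages accepted in nondeterministic linear space are closed under complement; thus their indicator functions are computable in nondeterministic linear space. We use without comment that arithmetic, logarithms and exponentials can be evaluated to $O(k)$ binary places in deterministic space $O(k)$, provided that the arguments and values have $O(k)$ digits. For logarithms and exponentials it suffices to rescale by a power of two and sum a power series in fixed-point arithmetic.

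\subsection{Weights on words}

All alphabets are finite. We write $\Sigma^*$ for the set of finite words over $\Sigma$, $\Sigma^+$ for the nonempty words and $|w|$ for length. Given matrices $M_\sigma$ indexed by $\Sigma$ and a word $w=w_1\cdots w_n$, put $M_w:=M_{w_n}\cdots M_{w_1}$. Let $\K$ be $\Q$ or $\R$.

\begin{definition}
A \emph{$\K$-weight} is a function on $\Sigma^*$ of the form $F(w)=f^TM_wv$, where the entries of $f$, $v$ and the $M_\sigma$ are non-negative elements of $\K$ and $\sup_w\|M_w\|<\infty$. It is \emph{stochastic} if $v$ and the columns of the $M_\sigma$ can be chosen to be probability vectors, with the entries of $f$ in $[0,1]$.
\end{definition}

\begin{lemma}\label{le:weights}
\begin{enumerate}[(i)]
\item Non-negative constants in $\K$, indicator functions of regular languages, and sums and products of $\K$-weights are $\K$-weights. If $F$ is a $\K$-weight and $\tau$ is a homomorphism taking each letter to a letter or to the empty word, then $F\circ\tau$ is a $\K$-weight.
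\item If $F$ and $F'$ are stochastic $\K$-weights then so are $1-F$ and $FF'$.
\item Let $q\in\Q\cap(0,1]$, let $D\geq2$ be an integer and let $\delta\colon\Sigma\to\{0,\ldots,D-1\}$. Then $q^{|w|}$, $(|w|+1)2^{-|w|}$ and $x(w):=\sum_j\delta(w_j)D^{-j}$ are stochastic $\Q$-weights.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) and (ii), use the transition matrices of a deterministic automaton for a regular language, direct sums for sums, Kronecker products for products, and identity matrices for deleted letters. For $1-F$ subtract each entry of $f$ from $1$. The first two functions in (iii) are the probabilities of no heads and of at most one head in $|w|$ tosses of a suitable coin. The third is the first coordinate of $T_w\mathbf e_3$, where $\mathbf e_3=(0,0,1)^T$ and
\begin{equation}\label{eq:T}T_\sigma:=\begin{pmatrix}1&0&\delta(\sigma)/D\\0&1&(D-1-\delta(\sigma))/D\\0&0&1/D\end{pmatrix}.\end{equation}
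\end{proof}

We call $x$ a \emph{code in base $D$} if $D>2|\Sigma|$ and $\delta$ is a bijection onto $\{2,4,\ldots,2|\Sigma|\}$. A code extends to infinite words and takes values in $[0,1]$. If $w$ and $w'$ differ in position $j$, which includes the case where just one of them has a $j^{\mathrm{th}}$ letter, then
\begin{equation}\label{eq:separate}|x(w)-x(w')|\geq D^{-j}.\end{equation}
Indeed the first differing position $i\leq j$ contributes at least $2D^{-i}$ to the difference, and later positions contribute at most $D^{-i}$.

\subsection{Two reductions}

The next two lemmas are variants of constructions in \cite{JuBl08} and \cite[Theorem 2]{VaMo22}, arranged so that no constant factor is lost. We set $\|\C_0\|:=1$.

\begin{lemma}\label{le:pair}
Let $\C=\{C_0,\ldots,C_{m-1}\}$ be a set of $d\times d$ matrices. There is a pair $\B$, each of whose entries is $0$, $1$ or an entry of some $C_c$, such that
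\[\|\C_{\lceil n/m\rceil}\|\leq\|\B_n\|\leq\max\{\|\C_{\lfloor n/m\rfloor}\|,\|\C_{\lceil n/m\rceil}\|\}\qquad(n\geq1).\]
\end{lemma}
\begin{proof}
Take the orthogonal sum of copies of $\R^d$ indexed by $(j,c)\in(\Z/m\Z)^2$. For $i\in\{0,1\}$ let $B_i$ map the copy $(j,c)$ to the copy $(j+1,c+i)$, by $C_c$ if $j=0$ and by the identity otherwise. A product of length $n$ has at most one nonzero block in each block row and column, so its norm is the largest norm of a block. Each such block is a product of $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ elements of $\C$. Since $c$ can be moved to any value in $m$ steps, every product of $\lceil n/m\rceil$ elements of $\C$ can be obtained by starting from a suitable copy $(0,c)$.
\end{proof}

\begin{lemma}\label{le:binary}
If $\B$ is a pair of non-negative rational matrices, there are an integer $Q\geq1$ and a pair $\A$ with entries in $\{0,1\}$ such that $\|\A_n\|=Q^n\|\B_n\|$ for every $n\geq1$.
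\end{lemma}
\begin{proof}
Let $Q$ be a common denominator of the entries and let $P$ be a cyclic permutation matrix whose size exceeds every entry of $Q\B$. Form $\A$ by replacing each entry $b$ of $Q\B$ with the block $\sum_{0\leq j<b}P^j$. If $A$ and $B$ are corresponding products from $\A$ and $Q\B$, then the $(i,j)$ block of $A$ is a sum of $B_{ij}$ permutation matrices. Its norm is at most $B_{ij}$, whence $\|A\|\leq\|B\|$. Applying $A$ to vectors which are constant on each block gives the reverse inequality.
\end{proof}

\section{Verification of computations by non-negative matrices}\label{se:verify}

In this section we construct a weight which equals $1$ on correct transcripts of a computation. A transcript is exponentially long in the length $k$ of the input, and a single error anywhere in it will lower the weight by an amount which is only exponentially small in $k$.

\begin{proposition}\label{pr:verify}
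Let $L\subseteq\Delta^+$ be accepted in nondeterministic linear space. There exist an alphabet $\Sigma\supset\Delta$, integers $b\geq2$ and $D>2|\Delta|$, and a $\Q$-weight $V\colon\Sigma^*\to[0,1]$ with the following properties. Here $\tau(w)$ is obtained from $w$ by deleting the letters outside $\Delta$, and $k=|\tau(w)|$.
\begin{enumerate}[(a)]
\item Every $u\in L$ equals $\tau(w)$ for some $w$ with $V(w)=1$.
\item If $V(w)=1$ then $\tau(w)\in L$, $\tau(w)$ is a prefix of $w$, and $|w|+1=(k+1)b^k$.
\item If $V(w)<1$ then $V(w)\leq1-D^{-4k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By tape compression $L$ is accepted by a nondeterministic machine which never leaves the cells occupied by its input. Record its state on the scanned cell, and regard the placing of the head and the marking of the end cells as a first step. We obtain an alphabet $\Gamma\supset\Delta$ of size $b\geq2$, a regular language $F\subseteq\Gamma^+$ of accepting configurations, and a length-preserving transition relation $\to$ whose graph is a regular language over $\Gamma\times\Gamma$, such that $u\in L$ if and only if a chain of transitions leads from $u$ into $F$. We make $\to$ reflexive. Removing loops and inserting idle steps shows that a word of length $k$ in $L$ has such a chain with exactly $b^k-1$ steps.

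We next add a clock. A word of length $k$ over $\hat\Gamma:=\Gamma\times\{0,\ldots,b-1\}$ is a pair $(c,t)$, where $c\in\Gamma^k$ and $0\leq t<b^k$ is written in base $b$. Write $(c,t)\Rightarrow(c',t')$ if $c\to c'$ and $t'=t+1$; this relation also has a regular graph. Let $\Sigma$ be the disjoint union of $\Delta$, $\{\#\}$ and $\hat\Gamma\times\hat\Gamma$, and let $R$ be the regular language of words
\[w=u\#s_1\#s_2\cdots\#s_J\qquad(J\geq1,\ u\in\Delta^+)\]
in which each $s_i=(s_i^-,s_i^+)\in(\hat\Gamma\times\hat\Gamma)^+$ satisfies $s_i^-\Rightarrow s_i^+$, the configuration in $s_J^+$ belongs to $F$, and every digit of the clock in $s_J^+$ is $b-1$. Put $s_0^+:=(u,0)$, fix a code $x$ for $\hat\Gamma$ in base $D:=2b^2+1$, and define
\begin{equation}\label{eq:V}V(w):=\prod_{i=1}^J\left(1-\left(x(s_{i-1}^+)-x(s_i^-)\right)^2\right)\end{equation}
for $w\in R$, and $V(w):=0$ otherwise.

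For $w\in R$ we have $V(w)=1$ precisely when $s_{i-1}^+=s_i^-$ for every $i$. In that case all segments have length $k$, the clock forces $J=b^k-1$, and $w$ records an accepting chain for $u$. Conversely each accepting chain with $b^k-1$ steps gives such a word. This proves (a) and (b). Assertion (c) is trivial if $w\notin R$. Otherwise let $i$ be least with $s_{i-1}^+\neq s_i^-$. Then $s_{i-1}^+$ has length $k\geq1$, so the two words differ within their first $k+1$ positions, and \eqref{eq:separate} gives $V(w)\leq1-D^{-2k-2}\leq1-D^{-4k}$.

It remains to show that $V$ is a $\Q$-weight. The bilinear form
\[\lambda(\mathbf p,\mathbf q):=(p_2+p_3)(q_1+q_2+q_3)+(p_1+p_2+p_3)q_1\]
on $\R^3$ equals $1-p_1+q_1$ on probability vectors. Hence the bilinear form on $\R^3\otimes\R^3$ defined by $\Lambda(\mathbf p\otimes\mathbf p',\mathbf q\otimes\mathbf q'):=\lambda(\mathbf p,\mathbf q)\lambda(\mathbf q',\mathbf p')$ has non-negative integer coefficients, and $\Lambda(\mathbf p^{\otimes2},\mathbf q^{\otimes2})=1-(p_1-q_1)^2$ for probability vectors $\mathbf p,\mathbf q$. Let $T_\sigma$ be the matrices \eqref{eq:T} of the code $x$ and put $\mathbf o:=\mathbf e_3^{\otimes2}$. On $(\R^9)^{\otimes3}$ define
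\begin{align*}
M_\sigma&:=I\otimes I\otimes T_{(\sigma,0)}^{\otimes2}&&(\sigma\in\Delta),\\
M_{(\sigma,\sigma')}&:=I\otimes T_\sigma^{\otimes2}\otimes T_{\sigma'}^{\otimes2}&&(\sigma,\sigma'\in\hat\Gamma),\\
M_\#(\xi\otimes\eta\otimes\zeta)&:=\Lambda(\xi,\eta)\,\zeta\otimes\mathbf o\otimes\mathbf o.
\end{align*}
These non-negative rational matrices preserve the set of vectors $\theta\,\mathbf p^{\otimes2}\otimes\mathbf q^{\otimes2}\otimes\mathbf r^{\otimes2}$ with $\theta\in[0,1]$ and $\mathbf p,\mathbf q,\mathbf r$ probability vectors. This set is bounded and contains a strictly positive vector, so the products $M_w$ are bounded. If we start from $\mathbf o^{\otimes3}$ and read $w\in R$, then at the end of $s_i$ we have $p_1=x(s_{i-1}^+)$, $q_1=x(s_i^-)$ and $r_1=x(s_i^+)$, and $\theta$ is the product of the first $i-1$ factors in \eqref{eq:V}. The entries of $M_\#M_w\mathbf o^{\otimes3}$ therefore sum to $V(w)$. Multiplying this weight by the indicator function of $R$ completes the proof.
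\end{proof}

\section{Constructing marginal instability rate sequences from programs}\label{se:construct}

All of our examples will come from one construction. It allows the machine to consult an arbitrary infinite word $\omega$, which will be stored in a single real parameter.

\begin{definition}
A \emph{program} over an alphabet $\Omega$ is a function $\phi(y,m)$, defined for integers $m\geq2$ and words $y\in\Omega^k$ with $k=\lfloor\log_2m\rfloor$, which takes values in $\{1,\ldots,2^k-1\}$ and is computable in nondeterministic space $O(k)$. For $\omega\in\Omega^\N$ we put $g_\omega(1):=1$ and $g_\omega(m):=\phi(\omega_1\cdots\omega_k,m)$.
\end{definition}

When we specify a program, any value outside $\{1,\ldots,2^k-1\}$ is understood to be replaced with the nearest element of that set. The aim of this section is to prove:

\begin{proposition}\label{pr:realise}
For every program $\phi$ there is an integer $r_0\geq1$ with the following property. Let $r\geq r_0$ and $p\geq1$ be integers, let $\omega\in\Omega^\N$, and put $h(x):=g_\omega(\lfloor x^{1/r}\rfloor)$ for $x\geq1$. Then there is a pair $\A$ of non-negative matrices with $\varrho(\A)=1$ such that:
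\begin{enumerate}[(a)]
\item If $h(y)\leq Ch(x)(1+y/x)$ for some $C$ and all $x,y\geq1$, then $a_n\simeq h(n)^p$.
\item If $h$ is regularly varying of index $\beta\in[0,1)$ and is asymptotic to an unbounded non-decreasing function, then $a_n\sim c\,h(n)^p$ for some $c>0$.
\end{enumerate}
If $|\Omega|=1$ then the entries may be taken rational. If they are not required to be rational then we may take $c=1$.
\end{proposition}

The proof requires three lemmas. Given weights $S$ and $G$ on the same alphabet with $S\leq1$, write $\ell(w):=|w|+1$ and define
\begin{equation}\label{eq:Z}Z(n):=\max\Bigg\{\sum_{i=1}^mG(w^{(i)})\prod_{j=i+1}^mS(w^{(j)})\colon m\geq0,\ \sum_{i=1}^m\ell(w^{(i)})\leq n\Bigg\},\end{equation}
where $w^{(1)},\ldots,w^{(m)}$ are words. The first lemma follows the compression argument of \cite[\S3.1]{CoSt26}.

\begin{lemma}\label{le:compress}
Let $S\leq1$ and $G$ be $\K$-weights, with $S$ not identically zero. There is a finite set $\C$ of non-negative matrices over $\K$ such that $\varrho(\C)=1$ and $\|\C_n\|\simeq1+Z(n)$. If $Z(n)\to\infty$ then $\|\C_n\|\sim KZ(n)$, where $K>0$ depends only on the chosen representation of $S$.
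\end{lemma}
\begin{proof}
Write $S(w)=f^TM_wv$ and $G(w)=f'^TM'_wv'$. Let $\C$ consist of the matrices $C_\sigma:=M_\sigma\oplus M'_\sigma\oplus1$ together with $C_*:=XY$, where
\[X(z,t):=(zv,tv',t),\qquad Y(\xi,\eta,t):=(f^T\xi+f'^T\eta,t).\]
Every product preserves the last coordinate, so $\|\C_n\|\geq1$. The products $C_w$ which avoid $C_*$ are bounded, and
\[YC_wX=\begin{pmatrix}S(w)&G(w)\\0&1\end{pmatrix}.\]
Every other product has the form
\[C_{w'}C_*C_{w^{(m)}}C_*\cdots C_{w^{(1)}}C_*C_{w''}=C_{w'}X\begin{pmatrix}\prod_iS(w^{(i)})&z\\0&1\end{pmatrix}YC_{w''},\]
where $z$ is the sum in \eqref{eq:Z}. Up to a uniformly bounded error this is the map $(\xi,\eta,t)\mapsto(ztM_{w'}v,0,0)$, so its norm is $z\|M_{w'}v\|+O(1)$. With $K:=\sup_w\|M_wv\|\in(0,\infty)$ we obtain $\|\C_n\|\leq KZ(n)+O(1)$. For each fixed $w'$, using $w''$ to make the length exactly $n$, we also obtain
\[\|\C_n\|\geq\|M_{w'}v\|\,Z(n-|w'|-1)-O(1).\]
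Deleting the last word of a list shows that $0\leq Z(n)-Z(n-1)\leq\sup G<\infty$. Thus $Z(n)=O(n)$ and $Z(n-|w'|-1)=Z(n)+O(1)$, and all the assertions follow.
\end{proof}

\begin{lemma}\label{le:gain}
For every program $\phi$ there exists $r_0$ such that, for all $r$, $\omega$ and $h$ as in Proposition \ref{pr:realise}, there are $\R$-weights $S\leq1$ and $G$ with the following properties. Certain words $w$, called \emph{valid}, are assigned a number $N(w)\geq1$, and with $\eps(w):=\ell(w)/N(w)$:
\begin{enumerate}[(i)]
\item If $w$ is not valid then $G(w)\leq1-S(w)$.
\item If $w$ is valid then $S(w)\leq1-\eps(w)$ and $G(w)=\eps(w)h(N(w))$. Moreover $\eps(w)\to0$ as $N(w)\to\infty$.
\item There is a sequence of valid words along which $N$ increases to infinity, the ratio of consecutive values of $N$ tends to $1$, and $(1-S)/\eps\to1$.
\end{enumerate}
If $|\Omega|=1$ then $S$ and $G$ are $\Q$-weights.
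\end{lemma}
\begin{proof}
Let $\Delta:=\Omega\times\{0,1\}^2$ and regard a word $u\in\Delta^k$ as a triple $(y,i,j)$, where $y\in\Omega^k$ and the integers $0\leq i,j<2^k$ are written with the most significant digit first. The language
\[L:=\left\{(y,i,j)\in\Delta^k\colon k\geq2,\ 2^{k-1}<i<2^k,\ j=\phi(y,\lfloor4^k/i\rfloor)\right\}\]
is well defined, since $2^k<4^k/i<2^{k+1}$, and is accepted in nondeterministic linear space. Take $\Sigma,b,D,\tau,V$ from Proposition \ref{pr:verify} and choose $r_0$ with $2^{r_0}\geq4bD^4$. None of these choices involves $r$ or $\omega$.

For $r\geq r_0$ and $u=(y,i,j)\in\Delta^k$ define $E(u):=(k+1)b^k(i/4^k)^r$ and $E'(u):=jE(u)$. The factorisations
\[E(u)=\frac{k+1}{2^k}\left(\frac{2b}{2^r}\right)^k\left(\frac i{2^k}\right)^r,\qquad E'(u)=\frac{k+1}{2^k}\left(\frac{4b}{2^r}\right)^k\left(\frac i{2^k}\right)^r\frac j{2^k}\]
show by Lemma \ref{le:weights} that $E$, $1-E$ and $E'$ are stochastic $\Q$-weights, and also that $E(u)\leq2^{-k}$ and $E'(u)\leq D^{-4k}$.

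We define $S$ and $G$ on words $(w,y')$ over $\Sigma\times\Omega$. Let $x$ be a code for $\Omega$ in base $D$. Let $R'$ be the regular language of words $(w,y')$ such that, wherever $w$ has a letter of $\Delta$, the $\Omega$-component of that letter equals the corresponding letter of $y'$. The function
\[U(y'):=1-(x(y')-x(\omega))^2=\big((1-x(y'))+x(\omega)\big)\big(x(y')+(1-x(\omega))\big)\]
is an $\R$-weight with values in $[0,1]$. When $|\Omega|=1$ it is a $\Q$-weight, because then $x(\omega)=2/(D-1)$. Put
\[S(w,y'):=\mathbf1_{R'}(w,y')\,U(y')\,V(w)\,(1-E(\tau(w))),\qquad G(w,y'):=E'(\tau(w)).\]
Writing $\tau(w)=(y,i,j)\in\Delta^k$, call $(w,y')$ valid if $V(w)=1$ and $y=\omega_1\cdots\omega_k$, and in that case set $N:=(4^k/i)^r$.

If $V(w)<1$ then $S\leq1-D^{-4k}$. If $V(w)=1$ but the word is not valid, then either $S=0$, or $y'$ begins with $y$ and \eqref{eq:separate} gives $S\leq1-D^{-2k}$. Since $G\leq D^{-4k}$ this proves (i). For a valid word we have $\ell=(k+1)b^k$, so $\eps=E(\tau(w))\leq2^{-k}$, while $j=h(N)$ and $N<2^{r(k+1)}$. This proves (ii).

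Finally, for each $k\geq2$ and $2^{k-1}<i<2^k$ there is a valid word with these parameters and with $y'=\omega_1\cdots\omega_{|w|}$. It belongs to $R'$ and satisfies $\eps\leq1-S\leq\eps+D^{-2|w|}$. As $|w|\geq2^k$ and $\eps\geq2^{-r(k+1)}$, we have $(1-S)/\eps\to1$ as $k\to\infty$. When the numbers $4^k/i$ are listed in increasing order the ratio of consecutive terms tends to $1$, and (iii) follows.
\end{proof}

\begin{lemma}\label{le:optimise}
Let $S$ and $G$ be as in Lemma \ref{le:gain}. Under the hypothesis of Proposition \ref{pr:realise}(a) we have $1+Z(n)\simeq h(n)$. Under that of Proposition \ref{pr:realise}(b) we have $Z(n)\sim(1-\beta)^{1-\beta}h(n)$.
\end{lemma}
\begin{proof}
We begin with the upper bounds. Fix $\eta\in(0,1)$, choose $N_0\geq1$ so that $\eps\leq\eta$ for all valid words with $N\geq N_0$, and put $H:=\sup_{x\leq N_0}h(x)\geq1$. Consider a list of words as in \eqref{eq:Z}. Those which are invalid or have $N<N_0$ satisfy $G\leq H(1-S)$. They contribute at most $H$ in total, since
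\[\sum_i(1-S(w^{(i)}))\prod_{j>i}S(w^{(j)})=1-\prod_jS(w^{(j)})\leq1.\]
Deleting them, and replacing $S$ by $1-\eps$ for the other words, cannot decrease the other terms. Number the remaining words consecutively, denote their parameters by $\eps_i$ and $N_i$, and put $P_i:=\prod_{j>i}(1-\eps_j)$. The sum in \eqref{eq:Z} is then at most
\begin{equation}\label{eq:upper}H+\sum_i\eps_iP_ih(N_i).\end{equation}
Here $\eps_iP_i=P_i-P_{i-1}$ and $\sum_i\eps_iN_i\leq n$, so
\begin{equation}\label{eq:two}\sum_i\eps_iP_i(1+N_i/n)\leq2.\end{equation}
In case (a) this yields $Z(n)\leq H+2Ch(n)$.

In case (b) we claim that for all large $n$
\begin{equation}\label{eq:rv}h(N)/h(n)\leq(N/n)^\beta+\eta(1+N/n)\qquad\text{for every }N\geq1.\end{equation}
Since $\sup_{N\leq x}h(N)\sim h(x)$, this holds for $N\leq x_0n$, where $x_0=1$ if $\beta=0$ and $x_0>0$ is chosen with $x_0^\beta<\eta$ otherwise. Potter's bound with exponent $(1+\beta)/2$ gives it for $N\geq x_1n$, where $x_1$ is a large constant, and uniform convergence gives it in the remaining range. Next, by H\"older's inequality,
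\begin{align*}\sum_i\eps_iP_iN_i^\beta&\leq\Big(\sum_i\eps_iN_i\Big)^\beta\Big(\sum_i(P_i-P_{i-1})P_i^{\beta/(1-\beta)}\Big)^{1-\beta}\\&\leq n^\beta(1-\beta+\eta)^{1-\beta}.\end{align*}
For the second inequality, note that the last sum is an upper Riemann sum of mesh at most $\eta$, over a subinterval of $[0,1]$, for the non-decreasing function $t^{\beta/(1-\beta)}$, whose integral over $[0,1]$ is $1-\beta$. Together with \eqref{eq:upper}--\eqref{eq:rv} and $h(n)\to\infty$ this gives
\[\limsup_{n\to\infty}Z(n)/h(n)\leq(1-\beta+\eta)^{1-\beta}+2\eta.\]

For the lower bounds we use only the words in Lemma \ref{le:gain}(iii). In case (a), for large $n$ one of them satisfies $n/2\leq N\leq n$, $\eps\leq1/4$ and $1-S\leq2\eps$. Repeat it $m:=\lfloor1/(4\eps)\rfloor\geq1/(8\eps)$ times. The total length is at most $n$ and $S^m\geq1/2$, so
\[Z(n)\geq m\eps h(N)/2\geq h(N)/16\geq h(n)/(48C).\]

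In case (b) put $t_0:=\eta n$. Given $t_{i-1}$, let $w^{(i)}$ be the first word of the sequence with $N\geq t_{i-1}/(1-\beta)$, denote its parameters by $\ell_i,\eps_i,N_i$, and put $t_i:=t_{i-1}+\ell_i$. Let $m$ be the last index with $t_m\leq n$. The estimates which follow hold as $n\to\infty$, uniformly in $i$. We have $N_i\sim t_{i-1}/(1-\beta)$ and $\ell_i=\eps_iN_i=o(t_{i-1})$, so $t_i\sim t_{i-1}$ and $t_m\sim n$. Moreover
\[-\log S(w^{(i)})\sim\eps_i\sim(1-\beta)\ell_i/t_i\sim(1-\beta)\log(t_i/t_{i-1}).\]
Since $\log(t_m/t_0)\leq\log(1/\eta)$, summing this estimate and using uniform convergence gives, for $1\leq i\leq m$,
\[\prod_{j=i+1}^mS(w^{(j)})\sim\left(\frac{t_i}n\right)^{1-\beta},\qquad G(w^{(i)})\sim(1-\beta)^{1-\beta}\frac{\ell_i}{t_i}\left(\frac{t_i}n\right)^\beta h(n).\]
The $i^{\mathrm{th}}$ term in \eqref{eq:Z} is therefore asymptotic to $(1-\beta)^{1-\beta}h(n)\ell_i/n$. As $\sum_{i\leq m}\ell_i=t_m-t_0\sim(1-\eta)n$, we find that $\liminf_nZ(n)/h(n)\geq(1-\eta)(1-\beta)^{1-\beta}$. Letting $\eta\to0$ in both bounds finishes the proof.
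\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:realise}]
Apply Lemma \ref{le:compress} to the weights from Lemma \ref{le:gain}, and apply Lemma \ref{le:pair} to the resulting list of $m$ matrices. We obtain a non-negative pair $\B$ with $\varrho(\B)=1$, which is rational if $|\Omega|=1$. By Lemma \ref{le:optimise}, $\|\B_n\|\simeq h(\lceil n/m\rceil)\simeq h(n)$ in case (a), and $\|\B_n\|\sim K(1-\beta)^{1-\beta}m^{-\beta}h(n)$ in case (b). As in \cite[Proposition 3.2]{VaMo22}, the pair $\A:=\{B^{\otimes p}\colon B\in\B\}$ satisfies $\|\A_n\|=\|\B_n\|^p$. Finally, multiplying $G$ by a positive real constant multiplies $Z$ by that constant and changes neither $K$ nor $m$, so over $\R$ we can arrange that $c=1$.
\end{proof}

\section{Marginal instability rate sequences of rational matrices}\label{se:rational}

We can now determine the exponents of rational matrices. Finite sets of rational matrices with joint spectral radius $1$ lie, after rescaling, between the classes in (i) and (ii) below, so the criterion applies to them as well.

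\begin{theorem}\label{th:exponents}
For a real number $\alpha\geq0$ the following are equivalent.
\begin{enumerate}[(i)]
\item Some finite set of matrices with real algebraic entries has marginal instability rate sequence $a_n\simeq n^\alpha$.
\item Some pair of matrices with entries in $\{0,1\}$ and integer joint spectral radius has marginal instability rate sequence $a_n\simeq n^\alpha$.
\item There are rationals $\alpha_k=\alpha+O(1/k)$ such that $k\mapsto\alpha_k$ is computable in nondeterministic space $O(k)$.
\end{enumerate}
The statements remain equivalent if $a_n\simeq n^\alpha$ is replaced by ``$a_n\sim cn^\alpha$ for some $c>0$'' and $O(1/k)$ is replaced by $o(1/k)$.
\end{theorem}

The exponents of finite sets form an additive semigroup by \cite[Proposition 3.1]{VaMo22}. For rational matrices we obtain much more structure:

\begin{corollary}\label{co:field}
The numbers $\alpha$ satisfying Theorem \ref{th:exponents}(i) are the non-negative elements of a countable real closed subfield of $\R$. This field contains $e$ and $\pi$, but not every computable real number.
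\end{corollary}
\begin{proof}
Let $\mathbb F$ be the countable set of reals of either sign which satisfy (iii). It contains $\Q$, $e$ and $\pi$, and is a field because the field operations are locally Lipschitz. A real number algebraic over $\mathbb F$ is a simple root of a polynomial over $\mathbb F$. Changing the coefficients by $O(1/k)$ moves this root by $O(1/k)$, and the new root can be located by bisection in a fixed rational interval. Hence $\mathbb F$ is real closed. For the last assertion, diagonalisation provides a decidable set $E\subset\N$ for which $m\in E$ cannot be decided in deterministic space $O(9^m)$. If $\sum_{m\in E}2\cdot3^{-m}$ belonged to $\mathbb F$ then $m\in E$ could be decided in nondeterministic space $O(3^m)$, and so in deterministic space $O(9^m)$ by Savitch's theorem \cite{Sa70}.
\end{proof}

For general sequences with the regularity properties considered in \cite{VaMo22} we have the following criterion, which is exact up to a polynomial change of time.

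\begin{theorem}\label{th:rates}
Let $(\gamma_n)$ be weakly increasing and weakly upper regularly varying. The following are equivalent.
\begin{enumerate}[(i)]
\item For some integer $r\geq1$, some finite set of matrices with real algebraic entries satisfies $a_{n^r}\simeq\gamma_n$.
\item For every sufficiently large integer $r$, some pair of matrices with entries in $\{0,1\}$ and integer joint spectral radius satisfies $a_n\simeq\gamma_{\lfloor n^{1/r}\rfloor}$.
\item There are positive integers $g_n\simeq\gamma_n$ such that $n\mapsto g_n$ is computable in nondeterministic space $O(\log n)$.
\end{enumerate}
\end{theorem}

The change of time has no effect on the order of sequences such as $\log(n+1)$ and $\log\log(n+2)$, which are therefore realised by pairs with entries in $\{0,1\}$. In both theorems the necessity of (iii) comes from the next lemma, whose proof needs no knowledge of the value of the joint spectral radius.

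\begin{lemma}\label{le:compute}
Let $\A$ be a finite set of $d\times d$ matrices with real algebraic entries and $\varrho:=\varrho(\A)>0$. There are rationals $\lambda_n=\log_2a_n+o(1)$ such that $n\mapsto\lambda_n$ is computable in nondeterministic space $O(\log n)$.
\end{lemma}
\begin{proof}
We may ignore finitely many $n$. Consider a machine which guesses $A_1,\ldots,A_n\in\A$ one at a time and stores only $n$, a counter $j$ and an approximation $\tilde P_j=2^eX$ to $P_j:=A_j\cdots A_1$. Here $\tilde P_0=I$, $e\in\Z$, and $X$ is an integer matrix whose entries have at most $s=O(\log n)$ binary digits. At each step it multiplies by an approximation to $A_j$ with $s$ binary places, obtained by bisection from the minimal polynomials of the entries. If the largest entry of the new $X$ has more than $s$ digits, it discards the excess number of final digits from every entry and adjusts $e$. Taking $s$ to be a large enough multiple of $\lceil\log_2n\rceil$ ensures that
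\[\tilde P_j=A_j\tilde P_{j-1}+E_j,\qquad\|E_j\|\leq n^{-2d-2}\|\tilde P_{j-1}\|.\]
Each step changes $e$ by $O(\log n)$, so $e$ has $O(\log n)$ digits and the machine uses space $O(\log n)$.

By \eqref{eq:poly} there is a constant $C$ with $\|\A_j\|\leq Cn^d\varrho^j$ for $0\leq j\leq n$. Fix a run and put $\mu:=\max_{j\leq n}\varrho^{-j}\|\tilde P_j\|$. From $\tilde P_j-P_j=\sum_{i\leq j}A_j\cdots A_{i+1}E_i$ we obtain
\[\varrho^{-j}\|\tilde P_j-P_j\|\leq C\varrho^{-1}n^{-d-1}\mu.\]
For large $n$ it follows that $\mu\leq Cn^d+\mu/2$, and hence that
\[\|\tilde P_n-P_n\|\leq2C^2\varrho^{n-1}/n\leq2C^2\varrho^{-1}\|\A_n\|/n.\]
The maximum of $\|\tilde P_n\|$ over all runs is thus $(1+O(1/n))\|\A_n\|$.

The set of triples $(n,e,X)$ such that some run ends with $(e,X)$ is accepted in nondeterministic linear space. By the Immerman--Szelepcs\'enyi theorem we may use its indicator function as a subroutine. Run through all pairs $(e,X)$ of the permitted size, and for each attainable pair with $X\neq0$ compute $\log_2\|2^eX\|$ to within $1/n$. This takes space $O(\log n)$, since $d$ is fixed and $\|X\|^2$ can be located by bisection, testing $tI-X^TX$ for positive definiteness. Keeping the largest value, we have computed a rational $\nu_n=\log_2\|\A_n\|+O(1/n)$ in nondeterministic space $O(\log n)$. Now $\varrho$ cancels from
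\[\lambda_n:=\nu_n-\frac{\nu_{n^2}}n=\log_2a_n-\frac{\log_2a_{n^2}}n+O(1/n),\]
and the result follows from \eqref{eq:poly}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exponents}]
Clearly (ii) implies (i). Given (i), take $\lambda_n$ from Lemma \ref{le:compute} and put $\alpha_k:=(\lambda_{4^k}-\lambda_{2^k})/k$. If $a_n\simeq n^\alpha$ then $\alpha_k=\alpha+O(1/k)$, and if $a_n\sim cn^\alpha$ then $\alpha_k=\alpha+o(1/k)$.

Suppose that (iii) holds. For $\alpha=0$ the $1\times1$ matrices $0$ and $1$ suffice. Otherwise choose an integer $q>\alpha$, and consider a program over a one-letter alphabet which returns an integer within distance $1$ of $m^{\alpha_k/q}$, where $k=\lfloor\log_2m\rfloor$. Since $(\alpha_k-\alpha)\log m$ is bounded and $0<\alpha/q<1$, we have $g_\omega(m)\simeq m^{\alpha/q}$. With $r:=r_0$ this gives $h(x)\simeq x^{\alpha/(qr)}$, and Proposition \ref{pr:realise}(a) with $p:=qr$ provides a non-negative rational pair with joint spectral radius $1$ and $a_n\simeq n^\alpha$. If $\alpha_k=\alpha+o(1/k)$ then $h(x)\sim x^{\alpha/(qr)}$, and Proposition \ref{pr:realise}(b) gives $a_n\sim cn^\alpha$. In either case Lemma \ref{le:binary} produces a pair as in (ii) with the same sequence $(a_n)$.
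\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rates}]
Again (ii) implies (i), and (i) implies (iii) with $g_n:=2^{\max\{0,\lfloor\lambda_{n^r}\rfloor\}}$. Suppose that (iii) holds. Iterating the bound $\gamma_{2n}=O(\gamma_n)$ and using the weakly increasing property, we find a constant $C$ and an integer $p\geq2$ such that
\[\gamma_m\leq C\gamma_n\max\{1,m/n\}^{p-1}\qquad(m,n\geq1).\]
In particular $\gamma_m^{1/p}=o(m)$. The program over a one-letter alphabet which returns $\lceil g_m^{1/p}\rceil$ therefore has $g_\omega(m)\simeq\gamma_m^{1/p}$, and the displayed inequality shows that $h$ satisfies the hypothesis of Proposition \ref{pr:realise}(a) for every $r$. That proposition and Lemma \ref{le:binary} give (ii).
\end{proof}

\section{Exact asymptotics of marginal instability rate sequences}\label{se:exact}

When real entries are permitted, the word $\omega$ removes both the computability hypothesis and the change of time. We prove:

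\begin{theorem}\label{th:exact}
\begin{enumerate}[(a)]
\item Let $(\gamma_n)$ be positive, non-decreasing, unbounded and regularly varying. Then there is a pair $\A$ of non-negative matrices with $\varrho(\A)=1$ and $a_n\sim\gamma_n$. In particular $a_n\sim n^\alpha$ is possible for every $\alpha>0$.
\item For every $\alpha>0$ there is a non-decreasing sequence $\gamma_n\simeq n^\alpha$ such that no finite set of real matrices satisfies $a_n\sim\gamma_n$.
\end{enumerate}
\end{theorem}

The sequence in (b) is weakly increasing and weakly upper regularly varying, so those two properties cannot replace the hypotheses of (a). For (a) we need a single program which serves for all sequences. It follows the slowly varying factor by steps of diminishing size, in the manner of delta modulation.

\begin{lemma}\label{le:universal}
There is a program such that, for every sequence $\gamma_m\to\infty$ which is regularly varying of index $\beta\in[0,1)$, some $\omega$ satisfies $g_\omega(m)\sim\gamma_m$.
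\end{lemma}
\begin{proof}
Let $\Omega:=\{0,1\}\times\{0,1\}\times\{-1,1\}$. Given $\omega_i=(b_i,c_i,s_i)$ for $1\leq i\leq k$, put
\[\beta_k:=\sum_{i=1}^kb_i2^{-i},\qquad\eta_i:=2^{-(c_1+\cdots+c_i)},\qquad y_k:=\sum_{i=1}^ks_i\eta_i.\]
These numbers have $O(k)$ digits and $|y_k|\leq k$, so there is a program which returns an integer within distance $1$ of $2^{y_k}m^{\beta_k}$.

Given $(\gamma_m)$, let the $b_i$ be binary digits of $\beta$ and put $\psi_k:=\log_2\gamma_{2^k}-\beta k$. Regular variation gives $\psi_k-\psi_{k-1}\to0$ and $\gamma_m\sim2^{\psi_k}m^\beta\sim2^{\psi_k}m^{\beta_k}$, where $k=\lfloor\log_2m\rfloor$. Let $c_i=1$ on an infinite set so sparse that $\sum_k\eta_k=\infty$ and $|\psi_k-\psi_{k-1}|\leq\eta_k/2$ for all large $k$. Choose $s_k=1$ if $\psi_k\geq y_{k-1}$ and $s_k=-1$ otherwise. The error $\delta_k:=|y_k-\psi_k|$ then satisfies
\[\delta_k=\big||\psi_k-y_{k-1}|-\eta_k\big|\leq\max\{\eta_k,\ \delta_{k-1}-\eta_k/2\}\]
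for large $k$. Since $\sum_k\eta_k=\infty$ we have $\delta_k\leq\eta_k$ infinitely often, and after any large such $k$ the error never exceeds $\eta_k$. Thus $\delta_k\to0$. Rounding and truncation do not affect the asymptotics, because $\gamma_m\to\infty$ and $\gamma_m=o(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
To prove (a), let $r$ be the integer $r_0$ associated by Proposition \ref{pr:realise} to the program of Lemma \ref{le:universal}. Let $\alpha\geq0$ be the index of $(\gamma_n)$ and choose an integer $p>r\alpha$. The sequence $m\mapsto\gamma_{m^r}^{1/p}$ has index $r\alpha/p<1$, so it is asymptotic to $g_\omega(m)$ for some $\omega$. As $\lfloor x^{1/r}\rfloor^r\sim x$ we have $h(x)\sim\gamma_{\lfloor x\rfloor}^{1/p}$, and Proposition \ref{pr:realise}(b) with $c=1$ gives the required pair.

We prove (b) by counting. For $q\geq1$ let $\mathcal X_q$ be the set of $q$-tuples $\A$ of real $q\times q$ matrices such that $\|\A_n\|\leq qn^q$ for all $n\geq1$. By \eqref{eq:poly}, after normalising, repeating matrices and adding zero rows and columns, the marginal instability rate sequence of any finite set equals $(\|\A_n\|)$ for some $q$ and some $\A\in\mathcal X_q$. If corresponding members of two tuples in $\mathcal X_q$ differ by at most $\delta$ in norm, then corresponding products of length at most $N$ differ by at most $N(qN^q)^2\delta$. Since $\mathcal X_q$ is a bounded subset of $\R^{q^3}$, there is an integer $\kappa=\kappa(q)\geq1$ such that for each $N\geq2$ we can divide $\mathcal X_q$ into at most $N^\kappa$ classes, within each of which $\|\A_n\|$ varies by at most $1$ for every $n\leq N$.

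Put $\theta:=2^{1/(3\kappa)}$ and $N:=4^t$, and divide the window $[2^t,4^t)$ into the intervals $[2^t\theta^s,2^t\theta^{s+1})$ for $0\leq s<3\kappa t$. For large $t$ each contains an integer. Call a function on the integers of the window a \emph{pattern} if on each interval it is constant and equal to the $\alpha^{\mathrm{th}}$ power of one of the two endpoints. All patterns are non-decreasing, and there are $2^{3\kappa t}>N^\kappa$ of them. Suppose that every pattern were within a factor $\theta^{\alpha/3}$ of some sequence $(\|\A_n\|)$, $\A\in\mathcal X_q$, throughout the window. Two distinct patterns would then be approximated by tuples from the same class. At some $n$ these patterns take values $\gamma$ and $\theta^\alpha\gamma$ with $\gamma\geq2^{\alpha t}$, and we would have $\theta^{2\alpha/3}\gamma\leq\theta^{\alpha/3}\gamma+1$, which is false for large $t$. So for all large $t$ some pattern has no such approximation.

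Choose disjoint windows, infinitely many for each $q$, and let $(\gamma_n)$ follow a pattern of this kind on each of them. Elsewhere put $\gamma_n:=n^\alpha$. The sequence is non-decreasing and $2^{-\alpha}\leq\gamma_n/n^\alpha\leq2^\alpha$. Since $\theta>1$ depends only on $q$, no $\A\in\mathcal X_q$ satisfies $\|\A_n\|\sim\gamma_n$.
\end{proof}

\section{Conclusions}

We have seen that restrictions on the signs of the entries, or on the number of matrices, exclude no growth exponent. The obstructions which we found have a different source. Normalised products grow at most polynomially, so $O(\log n)$ digits suffice to follow them for $n$ steps. For rational matrices this bounds the complexity of the exponent, and Theorem \ref{th:exponents} shows that there is no other constraint on it. For real matrices it bounds the amount of detail in the sequence $(a_n)$, which is the reason for Theorem \ref{th:exact}(b).

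The change of time in Theorem \ref{th:rates} is used to make the gains smaller than the penalty for a false transcript. For powers of $n$ it can be undone by Kronecker products, but we have not been able to remove it in general.

\begin{question}
Which sequences $(\gamma_n)$ satisfy Theorem \ref{th:rates}(i) with $r=1$?
\end{question}

The dimension of our rational examples depends on the machine being simulated, whereas the real examples of \cite{CoSt26} with $0<\alpha<1$ have dimension six. This suggests:

\begin{question}
Is there an integer $d$ such that every $\alpha\in(0,1)$ satisfying Theorem \ref{th:exponents}(iii) is the exponent of a finite set of rational $d\times d$ matrices, and if so what is the least such $d$?
\end{question}

\end{document}
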